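# The Limit Laws of Data Shapley under Deletion Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley is a standard basis for pricing training data, but the value of a point changes when the rest of the training set is redrawn. Wu et al. (2024) proposed normal confidence intervals for this variation under deletion stability. This paper determines exactly what that assumption implies about the limit law. With $n$ data points, the sampling error is at most of order $1/n$, and this order is attained. We prove that a centered law can be the limit of the error at this scale if and only if it satisfies two explicit inequalities, one for its tails and one for the mass of short intervals. Every centered law with bounded support occurs, and no nondegenerate normal law does. An unbounded limit law has at most doubly exponential tails and no gap in its support. For every admissible law we construct a stable utility that produces it. Even with the true variance, a nominal 95% Wald interval can have 74% coverage at every sample size.

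## 1 Introduction

Buyers and sellers of training data need a way to assign a value to a single record. Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019) treats the records as players in a cooperative game whose payoff is model performance. The value of a record then depends on the other records in the dataset. Two parties who sample from the same population will obtain different values for the same record, and a confidence interval has to describe the law of that difference.

Wu et al. (2024) approached this problem by writing Data Shapley as an average of U-statistics of growing order. Their main assumption is deletion stability: adding a point to $s$ others changes the utility by $O(1/s)$. They state a central limit theorem for an estimator that uses coalitions of size below $n^\gamma$, with $\gamma<1/2$. That theorem also assumes a lower bound on certain variances, which turns out to be incompatible with stability (Remark 3.1). One would like to remove both the truncation and the variance assumption. This leads to three questions:

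*(1) Is Data Shapley asymptotically normal under deletion stability alone? (2) If not, exactly which limit laws can it have? (3) What does the answer mean for confidence intervals?*

The answer to the first question is no. Our main result is a complete answer to the second. Stability places no restriction on a bounded centered limit. On an unbounded limit it imposes two restrictions, and the normal law violates one of them. Since we construct an example for every law that meets both, no further property of the limit law can be derived from the assumption.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 shows how to turn a statistic into a stable utility. Section 5 states the characterization and its consequences for inference. Section 6 gives the construction, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Related Work and Contribution

Ghorbani, Kim and Zou (2020) introduced the distributional Shapley value, which is the mean of Data Shapley over datasets. They analyzed it under deletion stability, a notion adapted from Bousquet and Elisseeff (2002). Kwon and Zou (2022) found the asymptotic variance of the average marginal contribution for coalition sizes $o(\sqrt n)$, under a nondegeneracy condition. Wu et al. (2024) is the closest work to ours, and we use its setting.

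Recent papers obtain asymptotics by assuming smoothness. Tamine et al. (2026) find a leading term of order $(\log n)/n$, with an $O(1/n)$ remainder, for smooth functions of a mean embedding. Liu et al. (2026) study smooth games whose utility is rescaled with $n$. They prove convergence to a population limit and give an asymptotically normal estimator of it. Neither paper describes the limit laws allowed by stability.

U-statistics of growing order are asymptotically normal under suitable conditions (Mentch and Hooker, 2016; Peng, Coleman and Mentch, 2022). Symmetric statistics can also have non-normal limits, expressed as Wiener chaos series (Dynkin and Mandelbaum, 1983; Barthel and Jentsch, 2026). These theorems compute a limit from given kernels. We solve the inverse problem for the kernels of Data Shapley, and we know of no earlier characterization of its limit laws.

Several of our tools are classical. We use the reverse martingale property of U-statistics (Berk, 1966) and Freedman's (1975) inequality. Lemma 4.1 rests on the jackknife (Quenouille, 1956) and parallels the recursion of Hart and Mas-Colell (1989). Selecting the point with the smallest random key is the min-hash device of Broder (1997). Our tail condition resembles the "new better than used" property (Marshall and Proschan, 1972). Obtaining a product of tails from independent parts of a sample is in the spirit of Hoffmann-Jørgensen (1974).

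Our contributions are the following.

- We prove two inequalities that hold for every limit law of Data Shapley under deletion stability. The second links the far tails of the law to its local structure.
- We prove that these inequalities are also sufficient, by constructing a stable utility for each centered law that satisfies them.
- We show that normal quantiles cannot replace Chebyshev's inequality under stability, even when the nondegeneracy condition of Kwon and Zou holds.

## 3 Preliminaries

A dataset is a finite multiset of points in a measurable space $\mathcal Z$. We write $S-i$ for $S$ with its $i$th point deleted. A utility $V$ is a measurable function from datasets to $[0,1]$. Fix a point $z$ and a distribution $\mathcal D$, and let $Z_1,Z_2,\dots$ be i.i.d. from $\mathcal D$. Put $N=n-1$, $S_N=\{Z_1,\dots,Z_N\}$ and $B=S_N\cup\{z\}$. The triple $(V,\mathcal D,z)$ does not depend on $n$.

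### 3.1 Data Shapley

Let $h(S)=V(S\cup\{z\})-V(S)$, and let $U_s(S)$ be the average of $h$ over the $\binom{|S|}{s}$ subsets of $S$ of size $s$.

**Definition 3.1.** The Data Shapley value and the distributional Shapley value of $z$ are
$$\nu(z;B)=\frac1n\sum_{s=0}^{N}U_s(S_N),\qquad \nu(z;n)=\mathbb E\,\nu(z;B).$$

With $\theta_s=\mathbb Eh(S_s)$, the rescaled sampling error is
$$X_N=n\big(\nu(z;B)-\nu(z;n)\big)=\sum_{s=1}^N\big(U_s(S_N)-\theta_s\big).$$

### 3.2 U-statistics

Each $U_s(S_N)$ is a U-statistic of order $s$. Let $\zeta_{k,s}=\operatorname{Var}\mathbb E[h(S_s)\mid Z_1,\dots,Z_k]$. Hoeffding (1948) proved that, for any square-integrable symmetric kernel,
$$s\,\zeta_{1,s}\le\zeta_{s,s},\qquad \operatorname{Var}U_s(S_N)\le\frac sN\,\zeta_{s,s}.\tag{1}$$

### 3.3 Deletion stability

**Definition 3.2.** A utility is *$L$-stable* if $|V(S\cup\{y\})-V(S)|\le L/(|S|+1)$ for all $S$ and $y$. It is *stable* if this holds for some $L$.

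For an $L$-stable utility, (1) and the triangle inequality give
$$(\mathbb EX_N^2)^{1/2}\le\sum_{s=1}^N\sqrt{\frac sN}\,\frac L{s+1}\le2L.\tag{2}$$

**Remark 3.1.** Stability and (1) give $\zeta_{1,s}\le L^2/s^3$. The hypothesis $\zeta_{1,s}>C>0$ in Theorems 5.1 and 5.2 of Wu et al. therefore cannot hold as $s$ grows. We assume stability only.

**Remark 3.2.** An ordinary learner attains the order in (2). Let $\mathcal D$ be uniform on $\{-1,1\}$ and $z=1$. The utility $V(S)=1-|\sum_{y\in S}y|/(|S|+1)$ scores a ridge estimate of the mean by its absolute error, and it is $2$-stable. With $\Sigma_s=Z_1+\dots+Z_s$, symmetry gives
$$\mathbb E[X_N\Sigma_N]=\sum_{s=1}^N\mathbb E[h(S_s)\Sigma_s]=-\sum_{s=1}^N\frac{\mathbb E|\Sigma_s|}{s+2}\sim-\sqrt{8N/\pi}.$$
Hence $\liminf\mathbb EX_N^2\ge8/\pi$.

## 4 From Data Shapley to Statistics of Bounded Sensitivity

It is easier to design the Shapley value first and recover the utility afterwards.

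**Definition 4.1.** The *sensitivity* of a real statistic $R$ on datasets is
$$\|R\|=\sup_S\sum_{i=1}^{|S|}|R(S)-R(S-i)|.$$

**Lemma 4.1.** Suppose $\mathcal D\{z\}=0$, $\|R\|\le K$ with $K>0$, and $R(S_N)\xrightarrow{d}Y$. Then $Y$ is integrable, and some $6K$-stable utility has $X_N\xrightarrow{d}Y-\mathbb EY$. If $K\le1/2$, this utility has $X_N=R(S_N)-\mathbb ER(S_N)$ for every $N$.

*Proof.* Let $s_0=\lceil2K\rceil-1$. Put $g(S)=|S|^{-1}\sum_i\big(R(S)-R(S-i)\big)$ if $|S|>s_0$, and $g(S)=0$ otherwise. Then $|g|\le1/2$ and $|g(S)|\le K/|S|$.

Define $V(S)=\frac12$ if $z\notin S$, and $V(S\cup\{z\})=\frac12+g(S)$ for every $S$. Then $V$ takes values in $[0,1]$ and $|V(S)-\frac12|\le3K/(|S|+1)$, so $V$ is $6K$-stable.

Almost surely $z\notin S_N$, and then $h=g$ on the subsets of $S_N$. Let $\bar R_s$ be the average of $R$ over the $s$-subsets of $S_N$. For $s>s_0$ we have $U_s(S_N)=\bar R_s-\bar R_{s-1}$, so for $N\ge s_0$,
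$$n\,\nu(z;B)=R(S_N)-\bar R_{s_0}.$$
The last term is constant if $s_0=0$. In general it is a U-statistic with a fixed bounded kernel, so it converges in probability to a constant. Thus $n\nu(z;B)$ converges in law. Its variance is bounded by (2), so its mean converges to the mean of the limit. ∎

**Example 4.1 (bounded laws).** Let $\mu$ be centered and supported in an interval of length $K$. Take $\mathcal D$ uniform on $[0,1]^2$, and use the second coordinate of each point to generate a mark $\xi\sim\mu$. Let $R(S)$ be the mark of the lexicographically smallest point of $S$, and let $R(\emptyset)=0$. At most one deletion changes $R$, so $\|R\|\le K$. Also $R(S_N)\sim\mu$ for all $N\ge1$. Lemma 4.1 gives a stable utility with $X_N\xrightarrow{d}\mu$. If $K\le1/2$, then $X_N$ has law exactly $\mu$ for every $N\ge1$.

## 5 Limit laws and statistical inference of Data Shapley

### 5.1 Characterization

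**Definition 5.1.** A law $\mu$ on $\mathbb R$ is a *Shapley law* if $X_N\xrightarrow{d}\mu$ for some data distribution, some point $z$ and some stable utility.

**Theorem 5.1.** *The law of a random variable $X$ is a Shapley law if and only if $\mathbb EX=0$ and there is a constant $C>0$ such that the following hold for every $w\ge C$, with $\epsilon=e^{-w/C}$.*

*(T) For every $u\ge w$,*
$$\mathbb P(X\ge u+\epsilon)\le\mathbb P(X\ge u)\,\mathbb P(X\ge u-w),$$
*and the same holds for $-X$.*

*(F) For every $a\in\mathbb R$,*
$$\mathbb P(|X-a|\le\epsilon)\ge\mathbb P(X\le a)\,\mathbb P(X\ge a)\,\mathbb P(|X|\ge w).$$

Both conditions become weaker as $C$ grows. Both are preserved, with a new constant, when $X$ is rescaled. Necessity is proved in Appendix B, and sufficiency in Section 6 and Appendix C.

The tail condition (T) comes from splitting the sample. If the error on the whole sample is large, a block containing a fraction $1/k$ of the data retains it up to $O(\log k)$. The rest of the sample retains it on average up to $O(1/k)$, and the two parts are independent.

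The filling condition (F) comes from enlarging the sample. As fresh data arrive, a large error must return to the typical range. It cannot do so through a few large jumps, so it leaves probability near every level that it passes.

Write $G(u)=\mathbb P(X\ge u)$ and $\tau(u)=\mathbb P(|X|\ge u)$. Applying (T) $\lfloor1/\epsilon\rfloor$ times, starting from $u=v+w$, gives
$$G(v+w+1)\le G(v)^{\exp(w/C)}\qquad(v\ge0,\ w\ge C).\tag{3}$$

**Corollary 5.1.**

1. *Every centered law with bounded support is a Shapley law.*
2. *Every Shapley law satisfies $\tau(w)\le\exp(-e^{cw})$ for some $c>0$ and all large $w$. In particular, no nondegenerate normal law is a Shapley law.*
3. *The support of an unbounded Shapley law is an interval.*
4. *A centered law with a positive log-concave density on $\mathbb R$ is a Shapley law if and only if, for some $c>0$, both $X$ and $-X$ satisfy $G(u+c)\le G(u)^2$ for all $u\ge0$.*

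The proof is in Appendix D. For example, the density proportional to $e^{-\cosh x}$ is a Shapley law. An unbounded lattice law never is, however light its tails.

### 5.2 Consequences for inference

**Wald intervals.** In Example 4.1, let $\mu$ put mass $p/2$ at each of $\pm1/4$ and the rest at $0$. Let $q>1$ and $0<p<q^{-2}$. Then the interval $\nu(z;B)\pm q\sqrt{\operatorname{Var}\nu(z;B)}$ covers $\nu(z;n)$ with probability exactly $1-p$ for every $n\ge2$. So Chebyshev's bound $1-q^{-2}$ is the infimum of the coverage over stable utilities. For $q=1.96$ it is about $0.74$.

**Nondegeneracy.** Kwon and Zou assume that $\zeta_{s,s}/(s\zeta_{1,s})$ is bounded, and Example 4.1 meets this condition whenever $\mu$ is nondegenerate. For $s\ge2$, its kernel is $1/s$ times the difference of the first two marks. If $\mu$ has variance $v$, then $\zeta_{s,s}=2v/s^2$ and
$$\zeta_{1,s}=\frac v{s^2}\int_0^1(1-x)^{2s-4}(1-sx)^2\,dx\sim\frac v{4s^3}.$$

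**Monte Carlo estimators.** Suppose that every $U_s(S_N)$ is estimated from $m_s$ independent uniformly random coalitions. The error added to $X_N$ has second moment at most $L^2\sum_s(s+1)^{-2}/m_s$. Theorem 5.1 therefore holds for this estimator whenever $\min_sm_s\to\infty$.

**Other scales.** By (2), $N^bX_N\to0$ in probability for $b<0$. For $b>0$, every centered law $\mu$ is a possible limit of $N^bX_N$. To see this, take marks with law $\mu$ in Example 4.1, and use $|S|^{-b}R(S)$ clipped to $[-c,c]$. This statistic has sensitivity $O_b(c)$, so the exact form of Lemma 4.1 applies for small $c$. Normal limits are thus possible at smaller scales, but stability does not favor them there.

## 6 Constructing the Utility

Let $X\sim\mu$ be centered and satisfy (T) and (F). By Example 4.1, we may assume that $X$ is unbounded. By Lemma 4.1, it suffices to find a statistic of finite sensitivity with limit law $\mu$.

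As in Example 4.1, the first point will propose a target value. One point can move the statistic only a bounded distance, so a large target has to be confirmed by many other points. Incomplete confirmation produces wrong outputs. We will show that these occupy at most half of $\mu$, and then adjust the law of the target to supply the rest.

Rescaling preserves finite sensitivity, so we may divide $X$ by a large constant. With $H=2^{100}$, we may therefore assume that (T) and (F) hold for all $w\ge1$ with $\epsilon=H^{-w}$. By (3), we may also assume that both $X$ and $-X$ satisfy
$$G(v+1)\le G(v)^H\qquad(v\ge0).\tag{4}$$
Fix an integer $j_0$ that is sufficiently large in terms of $\mu$, and put $\epsilon_j=8^{-j}$.

Take $\mathcal D$ uniform on $[0,1]^2$. The second coordinate of a point generates a *mark*, which consists of countably many independent bits and an independent *label*. Sort a dataset lexicographically and list its marks as $\omega_1,\omega_2,\dots$. Pad the list with blank marks, which have zero bits and a fixed label. Deleting a point then deletes one term of this sequence.

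### 6.1 Detectors

For $j\ge j_0$ and $1\le l\le\lfloor j/2\rfloor$, each mark has a bit $b_{j,l}$ that equals $1$ with probability $p_{j,l}=G(j-l-3)$. Define the weighted counts
$$\Gamma_{j,l}=\sum_{i=1}^{4^j}\min(1,2^j/i)^2\,b_{j,l}(\omega_i).$$
The *deficit* $D_j$ of detector $j$ is
$$8\log_2\Big(1+\sum_l\big[2^l(1+\Gamma_{j,l})^{-2}-2^{-l}\big]_+\Big),$$
rounded down to a multiple of $\epsilon_j$. The detector is *active* if $D_j<2j$. Put
$$W^+=\log_2\Big(1+\sum_{j\ge j_0}\big[2^{j-D_j-12}-2^{-j-12}\big]_+\Big).$$
Only active detectors contribute to this sum. Using separate bits, build a second family of detectors from the law of $-X$, and define $W^-$ from them in the same way. Below, $D_j$ always refers to the first family.

### 6.2 Targets and rounding

A label consists of a target $u$, a fallback value $y$ and independent uniform seeds, one for each $J\ge j_0$. We use only the label of $\omega_1$. First suppose $u\ge0$.

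- If $u<j_0$, let $y=u$ and $Y=\max(y,W^+)-W^-$. The bits are *clean* for $u$ if no detector of either family is active.
- If $j=\lfloor u\rfloor\ge j_0$, let $y\sim\mu(\cdot\mid[0,j_0))$ and $Y=\max(y,\,u-D_j,\,W^+)-W^-$. The bits are *clean* for $u$ if $D_j=0$ and no other detector is active.

Inactive detectors do not affect $Y$, and clean bits give $Y=u$. Let $Y_J$ be $Y$ computed with all detectors of index above $J$ omitted. Define corrections $e_J$ for $J=j_0,j_0+1,\dots$ as follows.

1. Set $e_J=0$ if neither detector of index $J$ is active. Also set $e_J=0$ if $J=\lfloor u\rfloor$, $D_J=0$ and no other detector of index at most $J$ is active.
2. Otherwise, let $t=Y_J+\sum_{i<J}e_i$ and $a=\epsilon_J\lfloor t/\epsilon_J\rfloor$. Use seed $J$ to draw $t'\sim\mu(\cdot\mid(a-\epsilon_J,a])$, and set $e_J=t'-t$. If this interval has no mass, set $e_J=0$.

Thus $-2\epsilon_J\le e_J\le0$. The output is
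$$R=Y+\sum_{J\ge j_0}e_J.$$
For $u<0$, apply the same procedure to $-u$ and the law of $-X$, with the two families exchanged, and negate the output.

**Proposition 6.1.** *For any law of the target, $\|R\|<\infty$, and $R(S_N)$ converges in law to the output on an infinite i.i.d. sequence of marks.*

### 6.3 Choosing the law of the target

Consider the infinite sequence, and let $\alpha(u)$ be the probability that the bits are clean for $u$. Clean bits give $R=u$. Given the target, the output therefore has law $\alpha(u)\delta_u+\rho_u$, where $\rho_u$ is the contribution of bits that are not clean. For a positive measure $m$ dominated by a multiple of $\mu$, define
$$\mathcal Km=\int\rho_u\,\frac{m(du)}{\alpha(u)}.$$

**Proposition 6.2.** *We have $\alpha>0$ $\mu$-almost everywhere, and $\mathcal K\mu\le\frac12\mu$ as measures.*

Both propositions are proved in Appendix C. By Proposition 6.2,
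$$m=\sum_{i\ge0}\mathcal K^{2i}(\mu-\mathcal K\mu)$$
is a finite positive measure with $m+\mathcal Km=\mu$. Put $\lambda(du)=m(du)/\alpha(u)$. Then
$$\int\big(\alpha(u)\delta_u+\rho_u\big)\,\lambda(du)=\mu.$$
Comparing total masses shows that $\lambda$ is a probability measure. With targets drawn from $\lambda$, the output has law exactly $\mu$. Proposition 6.1 and Lemma 4.1 now give sufficiency in Theorem 5.1.

## 7 Conclusion

We have identified all limit laws of Data Shapley that deletion stability permits at the scale $1/n$. They include every bounded centered law and exclude the normal law. Normal confidence intervals therefore need an assumption beyond stability and nondegeneracy.

Our utilities are designed to test the assumption, and they treat the valued point specially. It remains open which Shapley laws arise from a specified family of learners, and which arise when the utility may change with $n$.

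## Appendix

### Appendix A. Deletion estimates

In Appendices A and B we divide $V$ by $L$, since its range plays no role there. Thus $|h(S)|\le1/(|S|+1)$ and $\mathbb EX_N^2\le4$. For $r\le|S|$, put
$$A_r(S)=\sum_{s=1}^r\big(U_s(S)-\theta_s\big),\qquad X(S)=A_{|S|}(S).$$
Let $\mathcal F_m$ be the $\sigma$-field of events invariant under permutations of $Z_1,\dots,Z_m$. Given $\mathcal F_m$, the dataset $S_{m-1}$ is $S_m$ with a uniformly chosen point deleted.

**Lemma A.1.** *Let $|S|=m>r$ and $d_i=A_r(S)-A_r(S-i)$. Then*
$$\sum_id_i=0,\qquad |d_i|\le\frac{2r}m,\qquad\sum_id_i^2\le\frac{32r}m.$$

*Proof.* Fix $1\le s\le r$ and put $t=s/m$. For a uniformly random $s$-subset $T$ of $S$,
$$\delta_{s,i}:=U_s(S)-U_s(S-i)=t\big(\mathbb E[h(T)\mid i\in T]-\mathbb E[h(T)\mid i\notin T]\big)=\frac{\operatorname{Cov}(h(T),\mathbf 1_{i\in T})}{1-t}.$$
The first formula gives $|\delta_{s,i}|\le2/m$, and the second gives $\sum_i\delta_{s,i}=0$. The covariance matrix of the indicators has norm $t(1-t)m/(m-1)\le2t(1-t)$. By the Cauchy–Schwarz inequality,
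$$\Big(\sum_i\delta_{s,i}^2\Big)^{1/2}\le\frac1s\sqrt{\frac{2t}{1-t}}=\sqrt{\frac2{s(m-s)}}\le\sqrt{\frac2m}\Big(\frac1{\sqrt s}+\frac1{\sqrt{m-s}}\Big).$$
The right side sums over $s\le r$ to at most $4\sqrt{2r/m}$. Since $d_i=\sum_s\delta_{s,i}$, the three claims follow. ∎

**Lemma A.2.** *Let $r\le N\le M$ and $\Delta=A_r(S_N)-A_r(S_M)$.*

*(a) $|X_N-A_r(S_N)|\le2\log\frac{N+1}{r+1}$.*

*(b) Given $\mathcal F_M$, the variable $\Delta$ has mean zero and variance at most $32r(1/N-1/M)$.*

*(c) If $r\le N/k$ and $x>0$, then for either sign,*
$$\mathbb P(\pm\Delta\ge x\mid\mathcal F_M)\le\Big(\frac{16e(1-N/M)}x\Big)^{kx/2}.$$

*Proof.* Part (a) follows from $|U_s-\theta_s|\le2/(s+1)$. By Lemma A.1, $A_r(S_m)$ is a martingale as $m$ decreases from $M$ to $N$. Its increment at $m$ is at most $2r/m$ in size and has conditional variance at most $32r/m^2$. This gives (b).

For (c) we use Freedman (1975, Theorem 1.6). Suppose a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$. Then it reaches $x$ with probability at most $(ev/(bx))^{x/b}$. Take $b=2/k$ and $v=32(1-N/M)/k$. ∎

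### Appendix B. Proof of necessity in Theorem 5.1

Suppose $X_N\xrightarrow{d}X\sim\mu$. The $X_N$ are uniformly integrable, $\mathbb EX=0$ and $\mathbb EX^2\le4$. Replacing $V$ by $1-V$ negates $X$, so every conclusion also applies to $-X$.

#### B.1 The tail condition

Fix a large integer $k$ and let $M=kr$. Split $S_M$ into parts of sizes $r$ and $M-r$. Let $X'$ and $X''$ be the values of $X(\cdot)$ on the two parts. They are independent, and both converge in law to $X$ as $r\to\infty$.

Let $\mathcal B=\{X'\le X_M-6\log k\}$. Apply Lemma A.2 to each part, using (c) with parameter $1$ and $x=4\log k\ge16e^2$. This gives
$$\mathbb P(\mathcal B\mid\mathcal F_M)\le k^{-2},\qquad \mathbb E[X''\mid\mathcal F_M]\ge X_M-\frac4k,\qquad\operatorname{Var}(X''\mid\mathcal F_M)\le32.$$
Put $\delta=16/k$. On the event $X_M\ge u+\delta$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\mathbb E\big[(X''-u)_+\mathbf 1_{X'\ge u-6\log k}\mid\mathcal F_M\big]&\ge\mathbb E\big[(X''-u)\mathbf 1_{\mathcal B^c}\mid\mathcal F_M\big]\\&\ge\frac{X_M-4/k-u}2-\frac{\sqrt{32}}k\ \ge\ \frac{X_M-u-\delta}2.\end{aligned}$$
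Take expectations and let $r\to\infty$. With $\Pi(u)=\mathbb E(X-u)_+$ and $q=G(u-6\log k)$, we obtain
$$\Pi(u+\delta)\le2q\,\Pi(u)\le2q\big(\delta G(u)+\Pi(u+\delta)\big).$$
If $q\le1/4$, it follows that $\Pi(u+\delta)\le4q\delta G(u)$. Markov's inequality then gives $G(u+5\delta)\le qG(u)$.

For large $w$ and $u\ge w$, choose $k=\lfloor e^{w/12}\rfloor$. Then $q\le G(w/2)\le1/4$, $q\le G(u-w)$ and $5\delta\le e^{-w/13}$. This proves (T), and hence (3), with some $C\ge1$.

#### B.2 The filling condition

**Lemma B.1.** *There is an absolute $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $v\ge a+9\log(1/\epsilon)$ and $G(v)\le1/2$, then*
$$\mu[a,a+\epsilon]\ge\mathbb P(X\le a)\,G(v)^{1/\epsilon^3}.$$

*Proof.* Choose a $C^2$ function $\chi$ with values in $[0,1]$ that equals $1$ on $(-\infty,a]$ and $0$ on $[a+\epsilon,\infty)$. We can arrange $|\chi'|\le c/\epsilon$ and $|\chi''|\le c/\epsilon^2$ for an absolute constant $c\ge1$. Put
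$$I=[a,a+\epsilon],\qquad\gamma=\mu(I),\qquad q=\mathbb E\chi(X)\ge\mathbb P(X\le a),\qquad p=G(v).$$
We may assume $p,q>0$ and $\gamma\le q$, so that $\mathbb P(X\le a+\epsilon)\le2q$. For $m\ge N$, let
$$E=\{X_N>v-1\},\qquad f_m=\mathbb E[\mathbf 1_E\,\chi(X_m)].$$
All limits below are taken as $N\to\infty$.

*Step 1: a large sample forgets $E$.* Let $Q=\lceil(40c/(\epsilon p))^2\rceil$ and $X''=X(\{Z_{N+1},\dots,Z_{QN}\})$. By independence, $\liminf\mathbb E[\mathbf 1_E\chi(X'')]\ge pq$. Lemma A.2(a,b) gives
$$\mathbb E\big[|X''-X_{QN}|\mid\mathcal F_{QN}\big]\le10/\sqrt Q.$$
The means of $\chi(X'')$ and $\chi(X_{QN})$ have the same limit. Therefore
$$\begin{aligned}\mathbb E\big(\chi(X'')-\chi(X_{QN})\big)_+&=\mathbb E\big(\chi(X_{QN})-\chi(X'')\big)_++o(1)\\&\le\frac{10c}{\epsilon\sqrt Q}\,\mathbb P(X_{QN}\le a+\epsilon)+o(1)\le\frac{pq}2+o(1).\end{aligned}$$
Hence $\liminf f_{QN}\ge pq/2$.

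*Step 2: deleting the added points.* For $m>N$, put $\Delta_i=X_m-X(S_m-i)$. Then $\Delta_i=h(S_m)-\theta_m+d_i$, with $d_i$ as in Lemma A.1 for $r=m-1$. So $|\sum_i\Delta_i|\le2$ and $\sum_i\Delta_i^2\le33$.

Given $\mathcal F_m$, the sum $\sum_{i>N}\Delta_i$ runs over a uniformly random subset of fixed size. Its conditional second moment is thus at most $(\sum_i\Delta_i)^2+\sum_i\Delta_i^2\le37$. Exchangeability of $Z_{N+1},\dots,Z_m$ gives
$$(m-N)(f_m-f_{m-1})=\mathbb E\Big[\mathbf 1_E\sum_{i=N+1}^m\big(\chi(X_m)-\chi(X_m-\Delta_i)\big)\Big].$$
For all $x$ and $d$,
$$\chi(x)-\chi(x-d)\le\chi'(x)d+\frac c{\epsilon^2}\,d^2\big(\chi(x)+\mathbf 1_I(x)\big).$$
For $x\le a+\epsilon$ this follows from Taylor's theorem. For larger $x$, the left side is nonpositive and the right side is zero.

Let $\gamma_N=\sup_{m\ge N}\mathbb P(X_m\in I)$, so that $\limsup\gamma_N\le\gamma$. Since $\chi'$ vanishes outside $I$, the preceding bounds give
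$$(m-N)(f_m-f_{m-1})\le K(f_m+\gamma_N)$$
for a positive integer $K=O(\epsilon^{-2})$. Equivalently,
$$f_{m-1}+\gamma_N\ge\Big(1-\frac K{m-N}\Big)(f_m+\gamma_N).$$
Let $M=N+\lceil N/Q^2\rceil$ and multiply these inequalities over $M<m\le QN$. The product of the factors tends to $(Q^2(Q-1))^{-K}$. By Step 1,
$$\liminf f_M+\gamma\ge\tfrac12pq\,Q^{-3K}.\tag{B.1}$$

*Step 3: a slightly larger sample does not forget $E$.* Let $k=3K+1$ and $r=\lfloor N/k\rfloor$. If $\epsilon_0$ is small, then on $E\cap\{X_M\le a+\epsilon\}$,
$$X_N-X_M\ge9\log(1/\epsilon)-2\ge4\log(2k)+2.$$
By Lemma A.2(a), this forces $A_r(S_N)-A_r(S_M)\ge2$. The event $\{X_M\le a+\epsilon\}$ lies in $\mathcal F_M$, so Lemma A.2(c) gives
$$\limsup f_M\le2q\,(8e/Q^2)^k\le2q\,Q^{-3K-1}\le\tfrac14pq\,Q^{-3K}.$$
Together with (B.1), this gives $\gamma\ge qQ^{-3K-1}$. Since $p\le1/2$, we have $Q\le p^{-O(\log(1/\epsilon))}$. Hence $Q^{-3K-1}\ge p^{1/\epsilon^3}$ for small $\epsilon$. ∎

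To deduce (F), let $w$ be large and put $\epsilon=e^{-w/(40C)}$.

If $a\le w/4$, apply Lemma B.1 with $v=w/2$. By (3), $G(w/2)^{1/\epsilon^3}\ge2G(w)$. So $\mu[a,a+\epsilon]\ge2\,\mathbb P(X\le a)G(w)$.

If $a>w/4$, apply (T) at the point $a-\epsilon$ with parameter $w/8$. This gives $G(a)\le G(a-\epsilon)G(w/8-1)\le G(a-\epsilon)/2$. So $\mu[a-\epsilon,a]\ge G(a)$.

In both cases,
$$\mathbb P(|X-a|\le\epsilon)\ge2\,\mathbb P(X\le a)\,\mathbb P(X\ge a)\,\mathbb P(X\ge w).$$
Averaging this with the corresponding bound for $-X$, and enlarging $C$, proves (F). ∎

### Appendix C. Proofs of Propositions 6.1 and 6.2

#### C.1 Probabilities for the detectors

Since $X$ is centered and nondegenerate, $G(0)<1$. By (4), for $j_0$ large,
$$G(v)\le2^{-8^j}G(v-1)^2\qquad(j\ge j_0,\ v\ge j/10).\tag{C.1}$$
The same holds for the tail of $-X$, and therefore for $\tau$.

Let $n_{j,l}$ be the number of ones among $b_{j,l}(\omega_1),\dots,b_{j,l}(\omega_{4^j})$, so that $\Gamma_{j,l}\le n_{j,l}$. The deficit has three properties.

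- **(D1)** If, for every $l$, the first $2^l-1$ marks have $b_{j,l}=1$, then $D_j=0$.
- **(D2)** If $n_{j,l}<2^l-1$, then $D_j>4^{-l}$. Indeed, the $l$th summand is then at least $2\cdot4^{-l}$, and $\log_2(1+x)\ge x$ on $[0,1]$.
- **(D3)** If $n_{j,l}=0$, then $D_j\ge8l$.

Put $v_j=j-D_j/8$, so that detector $j$ is active exactly when $v_j>3j/4$. For $3j/4\le v\le j$, (D3) shows that $v_j\ge v$ requires $n_{j,l}\ge1$ for $l=\lfloor j-v\rfloor+1$. A union bound and (C.1) give
$$\mathbb P(v_j\ge v)\le4^jG(v-4)\le2^{-j}G(v-5)^2\qquad(v\ge3j/4).\tag{C.2}$$
Let $\mathcal A_J$ be the event that at least one detector of index $J$ is active. Then
$$\mathbb P(\mathcal A_J)\le2^{-J}\tau(J/2)^2.\tag{C.3}$$
So almost surely only finitely many detectors are active, and with probability at least $1/2$ none is.

Suppose $W^+\ge a>0$, and let $v$ be the largest $v_j$ among the active detectors of the first family. Each of these satisfies
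$$j-D_j\le\min(j,\,8v-7j)\le v-|j-v|,$$
so $2^a\le1+2^{v-10}$. This gives $v\ge a+9$ when $a\ge1$. When $a<1$, the same bound follows from $v>3j_0/4$. Summing (C.2) over $j$, at the thresholds $\max(a+9,3j/4)$, gives
$$\mathbb P(W^+\ge a)\le G(a+4)^2\qquad(a>0).\tag{C.4}$$
The same holds for $W^-$ with the tail of $-X$.

Finally, let $s\ge0$ be an integer. For $l>2s$, (4) gives $p_{j,l}\ge G(j-3-s)^{H^{-l/2}}$. Since $\sum_{l\ge1}2^lH^{-l/2}\le1$,
$$\prod_{l>2s}p_{j,l}^{2^l}\ge G(j-3-s).\tag{C.5}$$
With (D1), this yields
$$\mathbb P(D_j=0)\ge\prod_lp_{j,l}^{2^l-1}\ge G(j-3).\tag{C.6}$$

#### C.2 Proof of Proposition 6.1

For a function $f$ of eventually blank sequences, write $f^{(i)}$ for its value after term $i$ is deleted. Let $\|f\|=\sup\sum_i|f-f^{(i)}|$. We use three facts.

*(i)* Both $\|f+g\|$ and $\|\max(f,g)\|$ are at most $\|f\|+\|g\|$. If $f$ depends only on the first $k$ marks and takes values in an interval of length $\delta$, then $\|f\|\le k\delta$.

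*(ii)* Suppose $\|f_l\|\le K$ for all $l$, and $t_l\ge0$ with $\sum_lt_l\le1$. If $\Phi=1+\sum_l(e^{f_l}-t_l)_+$ is finite, then $\|\log\Phi\|\le2Ke^{2K}$.

Indeed, $\sum_le^{f_l}\le\Phi$, so
$$\sum_i|\Phi-\Phi^{(i)}|\le e^K\sum_le^{f_l}\sum_i|f_l-f_l^{(i)}|\le Ke^K\Phi.$$
Also $\Phi\le1+e^K\sum_le^{f_l^{(i)}}\le2e^K\Phi^{(i)}$. Now use $|\log x-\log x'|\le|x-x'|/\min(x,x')$.

*(iii)* $\|\log(1+\Gamma_{j,l})\|\le8$.

Write $\Gamma=\sum_i\kappa_ib_i$, where $\kappa_i=\min(1,2^j/i)^2$ for $i\le4^j$ and $\kappa_i=0$ afterwards. Then
$$\Gamma^{(i)}-\Gamma=-\kappa_ib_i+\sum_{s>i}(\kappa_{s-1}-\kappa_s)b_s.$$
The quantity $(s-1)(\kappa_{s-1}-\kappa_s)$ is at most $3\kappa_s$ for $s\le4^j$, and it equals $1$ for $s=4^j+1$. So $\sum_i|\Gamma^{(i)}-\Gamma|\le4\Gamma+1$. Also $\Gamma^{(i)}\ge\Gamma-\min(1,\Gamma)$, so $1+\Gamma^{(i)}\ge(1+\Gamma)/2$. This proves (iii).

If the sequence is blank after position $N$, then $\Gamma_{j,l}\le N$. The summand $l=\lfloor j/2\rfloor$ then shows that detector $j$ is inactive for all large $j$, so $W^\pm$ and $R$ are finite. By (i)–(iii), the sensitivities $\|D_j\|$ are bounded by an absolute constant, since rounding adds at most $4^j\epsilon_j\le1$. Applying (ii) again bounds $\|W^\pm\|$.

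Hold the label fixed at $\ell$, and call the resulting function of the bits $R_\ell$. By (i), $\|Y\|$ is bounded uniformly in $\ell$, and $\|e_J\|\le2\cdot4^J\epsilon_J=2^{1-J}$. So $\sup_\ell\|R_\ell\|<\infty$. Since $u-D_j\le W^++13$ when $j=\lfloor u\rfloor\ge j_0$, every label satisfies
$$|R_\ell-(W^+-W^-)|\le j_0+14.$$
Only the deletion of $\omega_1$ changes the label. Hence $\|R\|\le\sup_\ell\|R_\ell\|+2(j_0+14)<\infty$.

The sorted marks of $S_N$ have the law of an i.i.d. sequence made blank after position $N$. Blanking cannot activate a detector. Almost surely only finitely many detectors are active on the infinite sequence, and each reads finitely many marks. So the outputs on the blanked and infinite sequences agree for all large $N$. ∎

#### C.3 Proof of Proposition 6.2

We show that the targets $u\ge0$ contribute at most $\mu/4$ to $\mathcal K\mu$. Negative targets are handled symmetrically.

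Different detectors use independent bits. By (C.3), $\alpha(u)\ge1/2$ for $0\le u<j_0$, and $\alpha(u)\ge\mathbb P(D_j=0)/2$ for $j=\lfloor u\rfloor\ge j_0$. By (C.6), $\alpha>0$ $\mu$-almost everywhere.

Let $\sigma$ be the measure on labels and bits under which the target has measure $\mathbf 1_{u\ge0}\,\mu(du)/\alpha(u)$, and everything else has its usual conditional law. We must bound the image under $R$ of the part of $\sigma$ that is not clean. For $j\ge j_0$, let $\sigma_j$ be the restriction of $\sigma$ to $\lfloor u\rfloor=j$. We omit indices with $G(j)=0$, since then $\sigma_j=0$.

*Step 1: total masses.* By (C.6) and (C.1), the mass of $\sigma_j$ satisfies
$$|\sigma_j|\le2G(j)/G(j-3)\le2^{-j}G(j-1).\tag{C.7}$$
For $j_0$ large, $\sum_j|\sigma_j|\le\mu[0,j_0)/8$. Consequently,
$$|\sigma|\le3,\qquad\sigma(y\ge a)\le3G(a).\tag{C.8}$$

*Step 2: nearly confirmed targets.* We claim that, for every $a$,
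$$\sum_{j\ge j_0}\sigma_j(u-D_j\ge a)\le9G(a).\tag{C.9}$$
By (C.7), the indices $j\ge a+1$ contribute at most $G(a)$. The indices $j\le a-1$ contribute nothing. At most two indices remain, and we show that each contributes at most $4G(a)$.

Fix such an index $j$. Since $a>j-1$, only deficits below $2$ matter. For a possible deficit $d\in(0,2)$, let $s\ge0$ be the least integer with $d>16^{-s-1}$. Then $s\le3j/4$, because $d\ge8^{-j}$. By (D2), $D_j=d$ forces $n_{j,l}\ge2^l-1$ for each index $l\le2s$. A union bound over the positions of these ones, followed by (C.5) and (C.6), gives
$$\mathbb P(D_j=d)\le2^{j4^j}\prod_{l\le2s}p_{j,l}^{2^l-1}\le\frac{2^{j4^j}\,\mathbb P(D_j=0)}{G(j-3-s)}.$$
On the other hand, (T) at the point $a$ with $w=s+1$, followed by (C.1), gives
$$G(a+d)\le G(a)\,G(j-2-s)\le2^{-8^j}G(a)\,G(j-3-s).$$
There are at most $2\cdot8^j$ values of $d$. Including the term $d=0$, we obtain
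$$\sigma_j(u-D_j\ge a)\le2\sum_{0\le d<2}G(a+d)\,\frac{\mathbb P(D_j=d)}{\mathbb P(D_j=0)}\le2G(a)\big(1+2\cdot8^j\,2^{j4^j-8^j}\big)\le4G(a).$$
This proves (C.9).

*Step 3: reduction to intervals.* If no detector is active and the bits are not clean, then $u\ge j_0$ and $R=y$. By Step 1, these outcomes contribute at most $\mu/8$.

Every other outcome that is not clean has, almost surely, a largest active index $J$. Rule 2 of Section 6.2 is then used at stage $J$, we have $Y_J=Y$, and all later corrections vanish. Let $\mathcal E_{J,a}$ be the event that this occurs with grid point $a$, and put $I=(a-\epsilon_J,a]$. We will prove
$$\sigma(\mathcal E_{J,a})\le2^{-J}\mu(I).\tag{C.10}$$

This suffices. The event $\mathcal E_{J,a}$ does not depend on seed $J$, so when $\mu(I)>0$, the output on this event has law $\mu(\cdot\mid I)$. For fixed $J$ the intervals $I$ are disjoint, so stage $J$ contributes at most $2^{-J}\mu$. The sum over $J\ge j_0$ is at most $\mu/8$.

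*Step 4: proof of (C.10).* Fix $c\in(0,1)$ with $\mathbb P(X\le-c)\ge c$ and $G(c)\ge c$. Take $j_0$ so large that $3\sum_{j\ge j_0}\epsilon_j\le c/2$. Because $-2\epsilon_i\le e_i\le0$, we have $a\le Y\le a+c/2$ on $\mathcal E_{J,a}$.

Let $a'$ be the midpoint of $I$. Condition (F) with $w=J/10$, together with (C.1) for $\tau$, gives
$$\mathbb P(X\le a')\,G(a')\,\tau(J/2)\le2^{-8^J}\mu(I).\tag{C.11}$$
There are three cases.

**Case $a<-c/2$.** Here $W^-\ge-Y\ge|a|-c/2>0$. By (C.3), (C.4) and the Cauchy–Schwarz inequality,
$$\sigma(\mathcal E_{J,a})\le3\,\mathbb P(X\le a')\,\tau(J/2).$$
Since $G(a')\ge c$, (C.11) gives (C.10).

**Case $-c/2\le a\le0$.** Here $\sigma(\mathcal E_{J,a})\le3\,\mathbb P(\mathcal A_J)\le3\tau(J/2)$. Both $\mathbb P(X\le a')$ and $G(a')$ are at least $c$, so (C.11) again gives (C.10).

**Case $a>0$.** Since $Y\ge a$, we have $y\ge a$, or $W^+\ge a$, or $u-D_j\ge a$ with $j=\lfloor u\rfloor\ge j_0$. In the last event detector $j$ is active, so $j\le J$. The table bounds the $\sigma$-mass of each possibility intersected with $\mathcal A_J$.

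| Event | Bound | Reason |
|---|---|---|
| $y\ge a$ | $3G(a)\tau(J/2)$ | (C.3), (C.8), independence |
| $W^+\ge a$ | $3G(a)\tau(J/2)$ | (C.3), (C.4), Cauchy–Schwarz |
| $u-D_j\ge a$, $j<J$ | $9G(a)\tau(J/2)$ | (C.3), (C.9), independence |
| $u-D_j\ge a$, $j=J$, $a\le J/2$ | $G(a)\tau(J/2)$ | (C.7) and $G(J-1)\le G(J/2)^2$ |
| $u-D_j\ge a$, $j=J$, $a>J/2$ | $9G(a)$ | (C.9) |

We have $\mathbb P(X\le a')\ge c$ and $G(a')\ge G(a)$. By (C.11), the first four bounds sum to at most $2^{-J-1}\mu(I)$.

For the last row, put $a''=a-H^{-J/10}\in I$. Condition (T) at the point $a''$ with $w=J/10$ gives $G(a)\le G(a'')G(J/4)$. Hence $\mu(I)\ge G(a'')-G(a)\ge G(a'')/2$, and
$$9G(a)\le18\,G(J/4)\,\mu(I)\le2^{-J-1}\mu(I).$$
This proves (C.10) and the proposition. ∎

### Appendix D. Proof of Corollary 5.1

Part 1 is Example 4.1. Part 2 is trivial if $X=0$. Otherwise $G(0)<1$, and the bound follows from (3) with $v=0$, applied to $X$ and $-X$.

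For part 3, suppose that $a$ lies outside the support, with mass on both sides of it. The left side of (F) vanishes for large $w$. This forces $\tau(w)=0$, so the law is bounded.

In part 4, necessity follows from (3) with $w=C$. For sufficiency, let $\psi=-\log G$. This function is convex, and its derivative is positive and continuous. For $u\ge c$,
$$\psi'(u)\ge\frac{\psi(u)-\psi(u-c)}c\ge\frac{\psi(u)}{2c}.$$
So $\psi'\ge c_1\psi$ on $[0,\infty)$ for some $c_1>0$. For $u\ge w$, it follows that
$$\psi(u+\epsilon)-\psi(u)\ge c_1\epsilon\,\psi(u)\ge c_1\epsilon\,e^{c_1w}\,\psi(u-w).$$
This gives (T) when $C$ is large, and the same argument applies to $-X$.

For $a\ge0$ and $\epsilon\le1$, the bound $\psi'\ge c_1\psi(0)$ gives $\mu[a,a+\epsilon]\ge c_2\epsilon\,G(a)$ for some $c_2>0$. The symmetric bound holds for $a<0$. Finally, $\tau$ decays at least doubly exponentially, so $\tau(w)\le c_2e^{-w/C}$ for all $w\ge C$ once $C$ is large. This gives (F). ∎
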